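# Stuck in Line: Overparameterized Matrix Sensing Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing a positive semidefinite predictor as $W=UU^\top$ turns least squares into a nonconvex problem that, at full width, has no spurious local minima. Gradient methods are known to solve it in polynomial time when the measurements commute, as in diagonal linear networks, or satisfy restricted isometry. We show that no polynomial bound holds in general. We construct noiseless instances in dimension $d$, with bounded data and a rank-one solution, on which gradient flow, gradient descent and stochastic gradient descent keep an inverse-polynomial loss for time $d^{\Omega(d)}$. The bound holds at every width and from every small initialization, and a variant covers initializations much larger than the solution. The measurements are block diagonal with blocks of size at most two, whereas blocks of size one give polynomial time. The cause is an asymmetry: two rows of $U$ become parallel quickly while they wait, but separate slowly once they are needed. We derive the same lower bound for two-layer linear networks with weight decay and for infinitely wide networks with quadratic activation.

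## 1 Introduction

Overparameterization is a common explanation for the success of gradient descent (GD) on nonconvex problems, and matrix sensing is one of its cleanest test cases. The loss is a convex quadratic in a matrix $W\succeq0$, and training acts on a factor $U$ with $W=UU^\top$. If $U$ is at least as wide as it is tall, every suboptimal critical point is a strict saddle (Journée et al., 2010; Du and Lee, 2018). Randomly initialized GD with small steps avoids such points (Lee et al., 2016). These facts do not bound the training time.

Polynomial bounds are available under further structure. For commuting measurements, gradient flow (GF) is a mirror flow and its loss decays as $1/t$. Under restricted isometry, GD from small initialization recovers low-rank matrices efficiently (Li et al., 2018; Stöger and Soltanolkotabi, 2021). In the other direction, Du et al. (2017) splice together a strict-saddle function on which GD takes exponential time, and leave open which structured families avoid this behavior. To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound was known for general measurements. We therefore ask: *does full overparameterization make gradient descent a polynomial-time algorithm for matrix sensing?*

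The answer is no. We build a chain of $2\times2$ blocks of $W$ that can only grow one after another. While a block waits, its determinant contracts at a fast rate. When its turn comes, it rotates into a position from which it can advance only by regaining full rank, and there its determinant expands at a much slower rate. Each block thus multiplies the waiting time of its successors.

**Contributions:**

- We prove a $d^{\Omega(d)}$ lower bound for GF, GD and stochastic gradient descent (SGD) on noiseless matrix sensing, at every width (Theorem 2.1).
- We introduce the *depth* of a block, and show that it accumulates quickly and is lost slowly (Lemmas 2.6 and 2.7).
- We transfer the bound to two-layer linear networks with weight decay and to mean-field training with quadratic activation in §3.

**Related work.** The closest result is that of Du et al. (2017), from whom we take the idea of a sequence of saddles with geometrically growing escape times. Their function can be designed freely around each saddle. Ours must be a single convex quadratic in $UU^\top$, a constraint that rules out such a slowdown for commuting measurements. Exponential lower bounds are also known for softmax policy gradient (G. Li et al., 2021) and, in the number of layers, for deep scalar networks (Shamir, 2019). For overparameterized matrix sensing, Xiong et al. (2024) prove a polynomial slowdown of the final convergence rate. Appendix A discusses further work.

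### 1.1 Preliminaries

**Matrix sensing.** Given symmetric matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$ and a ground truth $W^\star\succeq0$, let
$$L(W)=\tfrac12\sum_{j=1}^n\langle A_j,W-W^\star\rangle^2,\qquad \mathcal M=\{W\succeq0:L(W)=0\}.$$
An instance is *normalized* if $\sum_j\|A_j\|_F^2\le1$ and $\operatorname{tr}W^\star\le2$. Unmarked matrix norms are operator norms.

**Training dynamics.** For $U\in\mathbb R^{d\times m}$, put $W=UU^\top$, $G=\nabla L(W)$ and $f(U)=\frac12L(W)$, so that $\nabla f(U)=GU$. GF and GD are
$$\dot U=-GU,\qquad U_{k+1}=\big(I-\gamma_k\nabla L(W_k)\big)U_k .$$
SGD replaces $\nabla L(W_k)$ by $n\langle A_j,W_k-W^\star\rangle A_j$, with a fresh uniform index $j$ at each step.

Two standard facts explain why one might expect fast convergence. The first uses the solution formula of Gunasekar et al. (2017). The second quantifies the landscape result above.

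**Proposition 1.1 (Commuting measurements).** *If the $A_j$ commute and $W_0=\alpha^2I$, then GF satisfies*
$$L(W_t)\le\frac{d\alpha^2+\operatorname{tr}\big(W^\star\log(W^\star/\alpha^2)-W^\star\big)}{4t}.$$

**Proposition 1.2 (Strict saddles).** *Consider a normalized instance with $m\ge d$. Let $R\ge\max(\|U\|_F^2,\operatorname{tr}W^\star)$ and $\kappa=L(UU^\top)/R>0$. Then $\|\nabla f(U)\|_F\ge\kappa^{3/2}/2$ or $\lambda_{\min}(\nabla^2f(U))\le-\kappa/2$.*

On polynomially bounded sets, the strict-saddle constants are therefore polynomial. This is the condition under which GD with added isotropic noise is efficient (Jin et al., 2017).

## 2 Theoretical analysis of the slowdown

Throughout, $N$ is a sufficiently large integer, and $C$ and all implied constants are absolute. Complete proofs are in Appendix B.

**Theorem 2.1 (Exponential training time).** *For each choice of $W^\star_{11}\in\{0,1\}$, there is a normalized instance with $d=2N+1$, $n=3N+1$ and $\operatorname{rank}W^\star=1$ that has the following property. Let $m\ge1$, and let $U_0\in\mathbb R^{d\times m}$ have rows of norm at most $1$, with $|(W_0)_{11}-W_{11}^\star|\ge\frac12$. Then*
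$$L(W)\ge N^{-C}\qquad\text{and}\qquad\inf_{W'\in\mathcal M}\|W-W'\|\ge\tfrac1{20}$$
*hold*

1. *along GF, for all $t\le N^N$;*
2. *along GD with any step sizes $\gamma_k\in(0,2]$, for all $k\le N^N$;*
3. *along SGD with any constant step size $\gamma\in(0,2]$, for all $k\le N^N$, with probability at least $1-e^{-N}$.*

**Initializations.** The instance with $W^\star_{11}=1$ is hard for every $U_0$ whose rows have squared norm at most $\frac12$. For $\alpha\le\frac12$ and $m\ge d$, this includes i.i.d. $\mathcal N(0,\alpha^2/m)$ entries with probability at least $1-de^{-m/8}$. The instance with $W^\star_{11}=0$ has $\operatorname{tr}W^\star=o(1)$ and is hard for $U_0=I$. Starting far above the solution therefore does not help in general.

**Step sizes.** Append one decoupled coordinate $e$, with measurement $ee^\top/\sqrt2$ and $e^\top W^\star e=1$. The original rows evolve as before, while every global minimizer of $f$ now has sharpness at least $1$. For this enlarged instance, the theorem covers every constant step size at which a global minimizer is linearly stable for GD.

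### 2.1 The hard instance

We work in unnormalized units and rescale at the end. Name the rows of $U$ as $u_0,u_1,v_1,\dots,u_N,v_N$, and set
$$z=\|u_0\|^2,\qquad a_i=\|u_i\|^2,\qquad b_i=\|v_i\|^2,\qquad p_i=\langle u_i,v_i\rangle .$$
Block $0$ of $W$ is the scalar $z$. Block $i\ge1$ is the Gram matrix of $(u_i,v_i)$. The parameters, which we have not optimized, are
$$\nu=N^{-2},\quad\mu=N^3,\quad M=2N^5,\quad Q=N^{20},\quad c=N^{-60},\quad K=N^{76},\quad Z=N^{80}.$$
Note that $M\nu=2\mu$.

Choose $(\sigma,z^\star)=(1,Z)$ or $(-1,0)$. Let $W^\star=ww^\top$ with $w=(\sqrt{z^\star},1,c,\dots,1,c)$. With $s^\star=1+Mc^2$, define
$$s_0=s^\star+\frac{4\sigma(z-z^\star)}Z,\qquad s_i=a_i+Mb_i,\qquad\Lambda=\sum_{i=1}^N(\nu a_i+\mu b_i),\qquad\rho=\rho_0+\Lambda-s_0,$$
where $\rho_0=s^\star-N(\nu+\mu c^2)\in[0.9,1]$. The loss is
$$L=\frac12\rho^2+\frac12\sum_{i=1}^NH_i(s_i-s_{i-1})^2+\frac Q2\sum_{i=1}^N(b_i-c^2)^2+K\sum_{i=1}^N(p_i-c)^2,\tag{1}$$
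with $H_1=1$ and $H_i=N^2$ for $2\le i\le N$. Its $3N+1$ residuals are affine in the diagonal blocks of $W$ and vanish at $W^\star$. Thus (1) is a noiseless sensing loss with block-diagonal measurements.

Put $H_{N+1}=0$, and call
$$\lambda_i=H_i(s_{i-1}-s_i)+H_{i+1}(s_{i+1}-s_i)$$
the *load* on block $i$. The corresponding block of the gradient is
$$G^{(i)}=\begin{pmatrix}g_a&g_p\\g_p&g_b\end{pmatrix},\qquad
\begin{aligned}g_a&=\rho\nu-\lambda_i,\\ g_b&=\rho\mu-M\lambda_i+Q(b_i-c^2),\\ g_p&=K(p_i-c).\end{aligned}\tag{2}$$

For diagonal networks, Even et al. (2023) and Sanyal et al. (2026) account for discretization errors through multiplicative factors on the weights. We use a blockwise form of this bookkeeping to treat the three algorithms together.

**Definition 2.2 (Perturbed flow).** A *perturbed flow* is a continuous, piecewise $C^1$ curve with
$$\dot U=-(G+E(t))U,\qquad\|E(t)\|\le\varepsilon:=N^{-100},$$
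where $E$ is piecewise continuous and block diagonal, but not necessarily symmetric. At time $0$, all rows must have squared norm at most $Z$, and $|z-z^\star|\ge Z/2$.

**Theorem 2.3 (Robust slowdown).** *Every perturbed flow satisfies $\|U(t)\|_F^2\le3NZ$ for all $t$, and $s_0(t)\le0.6$ for all $t\le N^N$.*

Since $\Lambda\ge0$, the second conclusion gives $\rho\ge0.3$ and $L\ge0.045$.

### 2.2 Depth across the phases of training

**Cooling phase.** The coordinate $z$ moves slowly, which leaves the other blocks time to shrink. Write $\tau=\sum_{i\ge1}(a_i+b_i)$, $t_1=N^3$, $t_2=t_1+1$ and $T_0=N^{79}$.

**Lemma 2.4 (Cooling).** *Along a perturbed flow, $s_0\le0$ on $[0,T_0]$, $\tau\le3N^{-41}$ on $[t_1,T_0]$, and $\|U\|_F^2\le3NZ$ at all times. Moreover, $L\le14$ from time $t_1$ on, and*
$$\int_t^{t'}\|GU\|_F^2\le14+N^{-119}(t'-t)\qquad\text{for }t'\ge t\ge t_1.\tag{3}$$

**Locked phase.** We next measure how nearly parallel the two rows of a block are.

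**Definition 2.5 (Depth).** Let $\eta=N^{-4}$. The *defect* and the *depth* of block $i$ are
$$\Delta_i=\|u_i\|\|v_i\|-\langle u_i,v_i\rangle,\qquad\delta_i=\log\frac{\eta c}{\Delta_i}\in(-\infty,+\infty].$$
The block is *idle* if $\lambda_i\le\nu/100$. It is *locked* if $\delta_i\ge0$ and $a_i-b_i\le\sqrt M\,c$.

The last term of (1) holds $p_i$ near $c$, so a deep block lies near the hyperbola $a_ib_i=c^2$. On this hyperbola, $s_i$ is smallest at $a_i/b_i=M$. The solution lies on the side where $a_i$ is large. A locked block lies on the other side, where the penalty on $b_i$ keeps $s_i$ small. The load cannot move the block across, because it acts only through $s_i$, which is stationary at the crossing point.

**Lemma 2.6 (Barrier).** *Suppose $t\ge t_2$, $\rho\ge\frac14$ and $\delta_i\ge0$. If $a_i-b_i=\sqrt Mc$, or if block $i$ is idle and $a_i-b_i\ge\sqrt Mc$, then*
$$\tfrac d{dt}(a_i-b_i)\le-\tfrac\nu{20}(a_i-b_i).$$

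A block can therefore unlock only by losing its depth. The rates of gain and loss are far apart.

**Lemma 2.7 (Fast accumulation, slow recovery).** *Suppose $\rho\ge\frac14$ on $[t,t']$, where $t\ge t_2$.*

*(a) If block $i$ is idle on $[t,t']$, then $\delta_i(t')\ge\delta_i(t)+\frac13N^3(t'-t)-60\log N$.*

*(b) If block $i$ is locked on $[t,t']$, then $\delta_i(t')\ge\delta_i(t)-51N(t'-t)-N^{80}$.*

*Proof sketch of Theorem 2.3.* Cooling locks every block. A block that is idle until time $T\ge T_0$ has depth of order $N^3T$, so it stays locked until time $NT$. A block whose neighbors are locked is idle. By induction, block $i$ stays locked until time $N^iT_0$. While block $N$ is locked, the chain in (1) keeps $s_0$ below $0.6$. See Appendix B.4 for the full proof.

## 3 Consequences for two-layer networks

For two-layer linear networks, Zhang and Peyré (2026) prove global linear convergence at a rate governed by a spectral gap of the initialization. Weight decay breaks the conservation laws of that model, and can make training exponentially slow.

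**Corollary 3.1 (Weight decay).** *There are a least-squares loss $\widetilde L$ on $\mathbb R^{(2N+1)\times(2N+1)}$ with $3N+2$ measurements and a weight decay $\omega>0$, with all data and $\omega$ bounded by $N^C$, such that the following holds. At every width, and from every initialization with $\|U_0\|_F,\|V_0\|_F\le N^{-C}$, GF on*
$$\Phi(U,V)=\widetilde L(UV^\top)+\tfrac\omega2\big(\|U\|_F^2+\|V\|_F^2\big)$$
*satisfies $\Phi-\inf\Phi\ge\frac1{25}$ for all $t\le N^N$.*

Rank-one measurements $A_j=x_jx_j^\top$ correspond to the network $x\mapsto\|U^\top x\|^2$, which has quadratic activation and fixed positive output weights.

**Corollary 3.2 (Quadratic networks).** *There are $O(N^2)$ inputs in the unit ball of $\mathbb R^{8N+3}$ and a teacher $W^\star\succeq0$ of trace $O(N)$ such that GF from $W_0=I$ has loss at least $N^{-C}$ for all $t\le N^N$.*

At infinite width, each neuron follows $\dot w=-Gw$. The second moment of the neurons then solves $\dot W=-GW-WG$, exactly as $UU^\top$ does. Corollary 3.2 thus applies to mean-field training from standard Gaussian initialization. The qualitative convergence theory for 2-homogeneous models (Chizat and Bach, 2018) consequently has no general polynomial-time counterpart, even for realizable data of polynomial size.

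## 4 Conclusion

Full overparameterization removes spurious minima from matrix sensing, but it does not make gradient descent efficient. Blocks of size two already allow a contraction acquired in one direction to be rotated into a direction where it is undone far more slowly. With small steps, sampling noise does not repair this, because it too acts multiplicatively within blocks.

Our instances are worst-case and have large polynomial constants. We do not treat preconditioned methods, and we give no matching upper bound. Corollary 3.2 needs an exactly isotropic start, so quadratic networks with finitely many random neurons remain open.

## Appendix A. Extended Related Works

**Factorized models.** Randomly initialized GD is efficient for Gaussian phase retrieval (Chen et al., 2019) and for fully observed matrix factorization (Ye and Du, 2021). Z. Li et al. (2021) describe saddle-to-saddle dynamics as the initialization tends to zero. Our plateaus also occur at constant initialization scale.

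**Noncommutativity.** Li et al. (2022) tie the existence of a mirror-flow description to commutativity. Theorem 2.1 excludes any substitute argument that would give a general polynomial rate. In online learning, Oja's update can have linear regret (arXiv:2612.14446). There an adversary chooses the matrices, whereas ours are gradients of one fixed convex loss.

**Wide networks.** Sarao Mannelli et al. (2020) and Martin et al. (2026) analyze quadratic networks on random data. Chizat (2022) obtains quantitative mean-field guarantees when particle positions move slowly relative to their masses. Wojtowytsch and E (2020) prove slow mean-field training for targets that are hard to approximate, while our teacher has small norm.

**Standard ingredients.** The chain of squared differences in (1) is the classical one from first-order lower bounds (Nesterov, 2004). The quantity $a_i-b_i$ is the balance of Du et al. (2018).

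## Appendix B. Omitted Proofs

A perturbed flow on a finite interval can be continued by exact GF, so we assume it is defined for all $t\ge0$. Derivatives at break points are right derivatives. We drop the block index when it is fixed.

### B.1 Proofs of Section 1.1

*Proof of Proposition 1.1.* By commutativity, $W_t=\alpha^2\exp(-2\int_0^tG)$. The nonnegative divergence $\operatorname{tr}(W^\star\log W^\star-W^\star\log W_t-W^\star+W_t)$ therefore has derivative $-2\langle G,W_t-W^\star\rangle=-4L(W_t)$. Integrate, and use that $L(W_t)$ is nonincreasing. ∎

*Proof of Proposition 1.2.* Suppose $\|GU\|_F<\kappa^{3/2}/2$. Since $L\le R^2$, we have $\langle G,W\rangle\le\|GU\|_F\sqrt R\le L$. Hence $\langle G,W^\star\rangle=\langle G,W\rangle-2L\le-L$, and $G$ has a unit eigenvector $x$ with eigenvalue at most $-\kappa$.

It follows that $\|U^\top x\|\le\sqrt\kappa/2$. As $m\ge d$, some unit vector $q$ has $\|Uq\|\le\sqrt\kappa/2$. The second derivative of $f$ along $xq^\top$ is at most $x^\top Gx+2\|Uq\|^2\le-\kappa/2$. ∎

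### B.2 Proof of Lemma 2.4

Let $E_0$ be the scalar block of $E$. From (1),
$$\dot s_0=-\frac{8z}Z\Big(\frac4Z\,(2s_0-\rho_0-\Lambda-s_1)+\sigma E_0\Big).\tag{4}$$
Initially, $s_0\in[s^\star-4,s^\star-2]$.

**The blocks shrink.** Consider times up to $T_0$ before $s_0$ leaves $[-4,0]$. Then $z\le2Z$ and $\rho\ge0.9+\Lambda$. Summation by parts gives
$$-\sum_i\lambda_is_i=(s_1-s_0)s_1+\sum_{i\ge2}H_i(s_i-s_{i-1})^2\ge0.$$
We also have $\Lambda\ge\nu\tau$, $(b-c^2)b\ge-c^4/4$ and $(p-c)p\ge-c^2/4$. By (2),
$$\sum_{i}(g_aa+g_bb+2g_pp)\ge\rho\Lambda-NKc^2\ge(0.9+\nu\tau)\nu\tau-N^{-43}.$$
The derivative $\dot\tau$ is $-2$ times the left side, up to an error of at most $2\varepsilon\tau$. Therefore
$$\dot\tau\le-\nu\tau(1+\nu\tau)+2N^{-43}.$$
Since $\tau(0)\le2NZ$, we obtain $\tau(t)\le2NZe^{-\nu t}+2N^{-41}$.

The same inequality gives $\frac d{dt}\log(1+\nu\tau)\le-\nu^2\tau+2\nu N^{-43}$, and hence $\int_0^t\tau=O(N^{38})$. By (4) and $\Lambda+s_1\le2M\tau$, we have $|\dot s_0|=O((1+M\tau)/Z)$. Thus $s_0$ moves by only $O(1/N)$, and it does not leave $[-4,0]$ by time $T_0$. In particular, $\tau\le3N^{-41}$ on $[t_1,T_0]$.

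At time $t_1$ we have $K\tau^2=O(N^{-6})$, and substitution in (1) gives $L\le\frac12\cdot4^2+\frac12\cdot3^2+o(1)\le13$. Likewise, the zero matrix has loss $L(0)\le13$.

**Bounds on $\{L\le14\}$.** On this set, $|\rho|$ and $|s_1-s_0|$ are at most $\sqrt{28}$. By Cauchy–Schwarz,
$$\sum_{i\ge2}|s_i-s_{i-1}|\le\sqrt{28/N}.\tag{5}$$
Let $\bar s=\max_{i\ge1}s_i$. Then $\Lambda\le\nu\sum_{i\ge1}s_i\le\bar s/N$, so $\bar s\le s_0+6\le\bar s/N+13$. Consequently $\bar s\le14$, $|s_0|\le20$ and $\|U\|_F^2\le7Z$. Also $|\lambda_i|\le2\sqrt{28}\,N$. Every block therefore satisfies
$$a\le14,\qquad b\le6N^{-10},\qquad|p-c|\le1,\qquad|g_a|\le12N,\qquad|g_b|=O(N^{10}).\tag{6}$$

**Invariance.** On the same set,
$$\dot L=-2\|GU\|_F^2-2\langle GU,EU\rangle\le-\|GU\|_F^2+7Z\varepsilon^2.\tag{7}$$
If $L=14$, convexity gives $\langle GU,U\rangle=\langle G,W\rangle\ge L(W)-L(0)\ge1$. Then $\|GU\|_F^2\ge1/(7Z)>7Z\varepsilon^2$, so $\dot L<0$. Hence $L\le14$ for all $t\ge t_1$, and integrating (7) proves (3).

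Finally, $\|U\|_F^2\le2NZ+2Z+1$ before $t_1$, and $\|U\|_F^2\le7Z$ afterwards. ∎

### B.3 Dynamics of one block

Write $G^{(i)}+E^{(i)}=\begin{pmatrix}\tilde g_a&h_1\\h_2&\tilde g_b\end{pmatrix}$, so that $|h_1-g_p|,|h_2-g_p|\le\varepsilon$. Then
$$\dot a=-2\tilde g_aa-2h_1p,\qquad\dot b=-2\tilde g_bb-2h_2p,\qquad\dot p=-(\tilde g_a+\tilde g_b)p-h_1b-h_2a.$$
Set $e=g_aa-g_bb$. For $t\ge t_1$, the bounds (6) and $|p|\le(a+b)/2$ yield
$$\dot p=\big(-g_p+O(N^{10})\big)(a+b),\qquad\dot a+\dot b=-4g_pp+O(N^{10})(a+b),\tag{8}$$
$$\dot a-\dot b=-2e+O(\varepsilon)(a+b).\tag{9}$$
Direct differentiation also gives the exact identities
$$\tfrac d{dt}(ab-p^2)=-2(\tilde g_a+\tilde g_b)(ab-p^2),\tag{10}$$
$$\dot\Delta=\Big(-\tilde g_a-\tilde g_b+h_1\sqrt{b/a}+h_2\sqrt{a/b}\Big)\Delta\qquad\text{if }\Delta>0.\tag{11}$$
Here $\Delta>0$ implies $a,b>0$. Call a block *pinned* if $|p-c|\le\eta c$.

**Lemma B.1 (Pinning).** *From time $t_1$ on, a pinned block stays pinned. If a block is not pinned at a time $t\ge t_2$, then at that time $a+b\le4c$, and $\dot\Delta\le-N^{12}\Delta$ provided $\Delta>0$.*

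*Proof.* If $|p-c|\ge\eta c$, then $|g_p|\ge K\eta c=N^{12}$, and (8) gives
$$\tfrac d{dt}|p-c|\le-\tfrac K2|p-c|(a+b).$$
The right side is strictly negative when $|p-c|=\eta c$. This proves the first claim.

Suppose the block is not pinned at time $t\ge t_2$. It is then unpinned throughout $[t_1,t]$, so
$$\int_{t_1}^{t_2}(a+b)\le\frac2K\log\frac1{\eta c}\le\eta c.$$
Hence $a+b\le\eta c$ at some time $t'\in[t_1,t_2]$. By continuity, $p<(1-\eta)c$ on $[t',t]$, and so $g_p\le-N^{12}$ there. By (8),
$$\tfrac d{dt}(a+b-4p)\le\big(2g_p+O(N^{10})\big)(a+b)\le0 .$$
Thus $a+b\le4p+3\eta c\le4c$ at time $t$. The bound on $\dot\Delta$ follows from (11), because $\sqrt{b/a}+\sqrt{a/b}\ge2$. ∎

We record three facts about a pinned block with $\delta\ge0$, at a time when $\rho\ge\frac14$. For such a block, $\sqrt{ab}=p+\Delta\in[(1-\eta)c,(1+2\eta)c]$. Since $a/b+b/a-2=(a-b)^2/(ab)$ and $\eta M=2N$, we have
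$$a-b\ge\sqrt Mc\ \Rightarrow\ \frac ab\ge M-O(N),\qquad a-b\le\sqrt Mc\ \Rightarrow\ \frac ab\le M+O(N).\tag{12}$$
Next, the load cancels in $\xi:=Mg_a-g_b=\rho\mu-Q(b-c^2)$. If $a\ge b$, then $b\le2c$. Hence
$$a\ge b\ \Rightarrow\ \xi\ge\mu/5.\tag{13}$$
Finally, the definition of $\xi$ gives
$$e=g_a(a-Mb)+\xi b.\tag{14}$$
Separately, (2) shows that any idle block with $\rho\ge\frac14$ satisfies
$$g_a\ge\nu/5,\qquad g_b\ge\mu/5.\tag{15}$$

*Proof of Lemma 2.6.* Since $a\ge\sqrt Mc>4c$, the block is pinned by Lemma B.1. In both cases of the lemma,
$$\big(g_a-\tfrac\nu{20}\big)(a-Mb)\ge-O(N^2)\,b.$$
In the first case, this follows from (6) and $|a-Mb|=O(N)b$, which holds by (12). In the second, it follows from $a-Mb\ge-O(N)b$ and $0\le g_a-\nu/20\le12N$.

Using (13), (14) and $M\nu=2\mu$, we get
$$e-\tfrac\nu{20}a=\big(g_a-\tfrac\nu{20}\big)(a-Mb)+\big(\xi-\tfrac\mu{10}\big)b\ge\Big(\frac{N^3}{10}-O(N^2)\Big)b\ge0.$$
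By (9), $\dot a-\dot b\le-\frac\nu{10}a+O(\varepsilon)a\le-\frac\nu{20}(a-b)$. ∎

*Proof of Lemma 2.7.* By Lemma B.1, the interval splits into an initial unpinned part and a final pinned part, either of which may be empty. On the first part, $\Delta$ decays at exponential rate at least $N^{12}$, which is stronger than both claims require.

On the second part, $ab-p^2=\Delta(\sqrt{ab}+p)$, and $c\le\sqrt{ab}+p\le1$ by (6). It therefore suffices to bound the growth of the determinant $ab-p^2$, at an additive cost of $\log(1/c)=60\log N$ in the depth. A zero defect remains zero in both parts.

(a) By (10) and (15), the determinant decays at rate at least $2\mu/5-4\varepsilon\ge N^3/3$.

(b) We claim that a pinned, locked block satisfies
$$-(g_a+g_b)\le25N+N^{79}\|GU\|_F^2.\tag{16}$$
If $\|GU\|_F>N^{-34}$, this follows from (6). Assume $\|GU\|_F\le N^{-34}$.

By (12), $a\le2Mb$. Together with $ab\ge c^2/2$, this gives $b\ge c/(2\sqrt M)$. Since $e=\langle g_au+g_pv,u\rangle-\langle g_pu+g_bv,v\rangle$, Cauchy–Schwarz yields
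$$\frac{|e|}b\le\|GU\|_F\frac{\sqrt{a+b}}b\le N^{-34}\sqrt{\frac{6M^{3/2}}c}=O(N^{-1/4})\le1.$$
We now use $-g_b=e/b-g_aa/b$ in two cases.

- If $a\le b$, then $-g_b\le1+12N$.
- If $a>b$, then $g_a>0$. Otherwise, (12)–(14) would give $e/b\ge\mu/5-O(N^2)>1$. Hence $-g_b\le1$.

As $|g_a|\le12N$, this proves (16). By (10) and (3), the logarithm of the determinant increases by at most
$$(50N+4\varepsilon+2N^{-40})(t'-t)+28N^{79}.$$
Adding $60\log N$ gives the claim. ∎

### B.4 Proof of Theorem 2.3

The norm bound is part of Lemma 2.4. Let $T_i=N^iT_0$. We prove the following statement by induction on $i=0,\dots,N$.

> $(\mathrm I_i)$: We have $s_0\le0.6$ on $[0,T_i]$. At time $T_i$, every block $j>i$ is locked and has depth at least $N^3T_i/4$.

**Base case.** On $[t_2,T_0]$, Lemma 2.4 gives $s_0\le0$, $\rho\ge0.9$ and $\lambda_j\le2N^2M\tau\le\nu/100$. All blocks are thus idle.

Since $\Delta_j\le\tau\le1$, we have $\delta_j(t_2)\ge-64\log N$. Lemma 2.7(a) then gives $\delta_j\ge0$ on $[t_2+1,T_0]$ and $\delta_j(T_0)\ge N^3T_0/4$. By Lemma 2.6, $a_j-b_j$ is at most $\sqrt Mc$ after a further time $O(N^2\log N)$, and remains so until $T_0$. This proves $(\mathrm I_0)$.

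**Inductive step.** Assume $(\mathrm I_i)$ with $i<N$. Let $t^\dagger\le T_{i+1}$ be maximal such that, on $[T_i,t^\dagger]$, we have $s_0\le0.6$ and all blocks $j>i$ are locked. These conditions are closed, and they imply $\rho\ge0.3$.

By (6), a locked block has
$$s_j\le\sqrt Mc+(M+1)b_j=O(N^{-5}).\tag{17}$$
Applying this to block $N$ and using (5), we find $s_1+\Lambda=o(1)$ on $[T_i,t^\dagger]$. None of the conditions can fail just after $t^\dagger$:

- By Lemma 2.7(b), $\delta_j(t^\dagger)\ge N^3T_i/4-51N^2T_i-N^{80}>0$, because $T_i\ge N^{79}$.
- If $a_j-b_j=\sqrt Mc$, then its derivative is negative by Lemma 2.6.
- If $s_0=0.6$, then $z>0$ and $2s_0-\rho_0-\Lambda-s_1\ge0.1$. Since $0.4/Z>\varepsilon$, equation (4) gives $\dot s_0<0$.

Hence $t^\dagger=T_{i+1}$.

For $j>i+1$, every neighbor of block $j$ is locked on $[T_i,T_{i+1}]$. By (17), $\lambda_j\le O(N^{-3})\le\nu/100$, so block $j$ is idle there. Lemma 2.7(a) gives
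$$\delta_j(T_{i+1})\ge\tfrac14N^3T_i+\tfrac13N^3(T_{i+1}-T_i)-60\log N\ge\tfrac14N^3T_{i+1}.$$
This proves $(\mathrm I_{i+1})$. The theorem follows from $(\mathrm I_N)$, since $T_N\ge N^N$. ∎

### B.5 Proof of Theorem 2.1

We start in unnormalized units. If $L(W)=0$, then $b_i=c^2$ and $s_i=s_0$ for all $i$. This gives $0=\rho=(1-1/N)(s^\star-s_0)$, so every interpolator has $z=z^\star$. For any $W\succeq0$, it follows that
$$s_0\le0.7\quad\Longrightarrow\quad L(W)\ge0.02\ \text{ and }\ \inf_{W'\in\mathcal M}\|W-W'\|\ge Z/20.\tag{18}$$
Theorem 2.3 with $E=0$ thus handles GF.

Let $G_j(U)=n\langle A_j,UU^\top-W^\star\rangle A_j$, whose average over $j$ is $G(U)$. Choose $F=N^{O(1)}$ that bounds $\|U\|_F$, $\|G_j(U)\|$ and the Lipschitz constants of the $G_j$ on the ball $\{\|U\|_F^2\le4NZ\}$.

**Multiplicative steps.** Suppose $\|U\|_F^2\le3NZ$. Consider a step $U^+=(I-h\widetilde G)U$, where $\widetilde G$ is block diagonal and
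$$\|\widetilde G-G(U)\|\le\varepsilon/2,\qquad h\le\varepsilon/(100F^3).\tag{19}$$
The segment $U(s)=(I-s\widetilde G)U$, $0\le s\le h$, stays in the ball and satisfies
$$\dot U(s)=-\widetilde G(I-s\widetilde G)^{-1}U(s).$$
The matrix $\widetilde G(I-s\widetilde G)^{-1}$ is block diagonal. It differs from $G(U(s))$ by at most $8hF^2+\varepsilon/2+2hF^3\le\varepsilon$.

Appending this segment to a perturbed flow therefore gives a perturbed flow, and Theorem 2.3 restores the bound $\|U^+\|_F^2\le3NZ$. By induction, any sequence of such steps lies on a perturbed flow. Taking $\widetilde G=G(U)$ handles GD with step sizes at most $\varepsilon/(100F^3)$.

**SGD.** Split the iterations into groups of $B=\lceil(4nF/\varepsilon)^4\rceil$ steps, and assume $h:=\gamma B\le\varepsilon/(100F^3)$. By Hoeffding's inequality and a union bound, with probability at least
$$1-2nN^Ne^{-2\sqrt B}\ge1-e^{-N},$$
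every index has frequency within $B^{-1/4}$ of $1/n$ in each of the first $N^N$ groups. Assume this event.

Consider a group that starts from $U$ with $\|U\|_F^2\le3NZ$. Its iterates $U_l$ stay within $hF^2$ of $U$. The group multiplies $U$ by the block-diagonal matrix $\Pi=\prod_l(I-\gamma G_{j_l}(U_l))$. Expanding the product gives
$$\Big\|\frac{I-\Pi}h-\frac1B\sum_lG_{j_l}(U)\Big\|\le hF^2+hF^3.$$
The empirical average is within $nFB^{-1/4}\le\varepsilon/4$ of $G(U)$. So $\widetilde G=(I-\Pi)/h$ satisfies (19). The endpoints of the groups thus have $s_0\le0.6$, and the intermediate iterates have $s_0\le0.7$.

**Rescaling.** Replace $U$ by $U/\sqrt Z$, $W^\star$ by $W^\star/Z$ and $A_j$ by $N^{-C'}A_j$. A step size or time $t$ in the new units corresponds to $N^{-2C'}t/Z$ in the old units, and the loss is multiplied by $N^{-2C'}/Z^2$.

For a large constant $C'$, the new instance is normalized. Step sizes up to $2$ meet the restrictions above, and all horizons in the theorem correspond to old times at most $N^N$. The hypothesis on $U_0$ becomes the one in Definition 2.2. The conclusion follows from (18). ∎

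### B.6 Proofs of Section 3

*Proof of Corollary 3.1.* Take (1) with $z^\star=Z$. As the measurements are symmetric, $L(W)$ depends only on the symmetric part of $W$. Define
$$\widetilde L(W)=L(W)+\tfrac\theta2(\operatorname{tr}W-\omega/\theta)^2,\qquad0<\theta\le1.$$
Let $U_\pm=(U\pm V)/2$. The symmetric part of $UV^\top$ is $W=U_+U_+^\top-U_-U_-^\top$. With $\widehat G=\nabla L(W)+\theta(\operatorname{tr}W)I$, GF on $\Phi$ reads
$$\dot U_+=-\widehat GU_+,\qquad\dot U_-=(\widehat G-2\omega I)U_- .$$

Choose $\omega=N^{O(1)}$ that bounds $\|\widehat G\|$ on the region $\|U_+\|_F^2\le4NZ$, $\|U_-\|_F\le1$. In this region $\|U_-\|_F$ is nonincreasing. The matrix $E=\widehat G-\nabla L(U_+U_+^\top)$ is block diagonal, with norm at most $N^{O(1)}(\|U_-\|_F^2+\theta)$.

If $\theta$ and the initialization are bounded by small enough inverse powers of $N$, then $U_+$ is a perturbed flow. By Theorem 2.3, the trajectory never leaves the region, and $L(W)\ge0.045-o(1)$ up to time $N^N$. Finally,
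$$\Phi=L(W)+\tfrac\theta2(\operatorname{tr}W)^2+2\omega\|U_-\|_F^2+\frac{\omega^2}{2\theta}.$$
Comparing with $U_+U_+^\top=W^\star$ and $U_-=0$ gives $\Phi-\inf\Phi\ge L(W)-\frac\theta2(\operatorname{tr}W^\star)^2\ge\frac1{25}$. ∎

*Proof of Corollary 3.2.* Take (1) with $z^\star=0$, and start from $W_0=ZI$.

**Nonnegative coefficients.** Let $q\in\mathbb R^n$ list the quantities $z$, $a_i$, $b_i$ and $\|u_i+v_i\|^2$, minus their values at $W^\star$. Then $L=\frac12\|Rq\|^2$ for a matrix $R$ of norm $N^{O(1)}$. Split $R=R_+-R_-$ into its entrywise positive and negative parts.

Add $2n$ scalar blocks, with variables $\zeta_l=\Theta(W_{ll}-W^\star_{ll})$ collected in $\zeta=(\zeta_+,\zeta_-)$. We choose $\Theta$ and $W^\star_{ll}$ below. Define
$$\widetilde L(q,\zeta)=\tfrac S2\|q+\zeta_-\|^2+\tfrac S2\|\zeta_++\zeta_-\|^2+\tfrac12\|R_+\zeta_++R_-\zeta_-\|^2 .$$
With $\pi=(q+\zeta_-,\ \zeta_++\zeta_-)$ and $J=[-R,\ R_+]$, this equals $\frac S2\|\pi\|^2+\frac12\|Rq+J\pi\|^2$. Hence
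$$\bar L(q):=\min_\zeta\widetilde L(q,\zeta)=\tfrac12(Rq)^\top(I+JJ^\top/S)^{-1}Rq.$$
Choose $S=N^{O(1)}$, $S\ge3$, so large that $\bar L\ge L/2$, and that the matrix gradients of $\bar L$ and $L$ differ by at most $\varepsilon/2$ whenever the original rows satisfy $\|U\|_F^2\le4NZ$.

The minimizer $\zeta^\circ(q)$ is a linear map of norm $N^{O(1)}$. The Hessian $\mathcal H$ of $\widetilde L$ in $\zeta$ satisfies $I\preceq\mathcal H\preceq N^{O(1)}I$. Neither depends on $\Theta$.

**Tracking.** Set $W^\star_{ll}=Z-\zeta^\circ_l(q(0))/\Theta$, which lies in $[0,2Z]$ for large $\Theta$. Then $r=\zeta-\zeta^\circ(q)$ vanishes at time $0$. Under GF on $\widetilde L$,
$$\dot\zeta_l=-2\Theta^2W_{ll}(\mathcal Hr)_l .$$
Consider the flow while $\|r\|\le1$ and the original rows satisfy $\|U\|_F^2\le4NZ$. Then $\|\zeta\|$ and $\|\frac d{dt}\zeta^\circ(q)\|$ are at most some $P=N^{O(1)}$ independent of $\Theta$. For $\Theta\ge P$ we have $W_{ll}\ge1$, and therefore
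$$\tfrac d{dt}\,\tfrac12r^\top\mathcal Hr\le-2\Theta^2\|\mathcal Hr\|^2+P\|\mathcal Hr\|.$$
Since $\|r\|^2\le r^\top\mathcal Hr\le\|\mathcal Hr\|^2$, it follows that $\|r\|\le P/\Theta^2$.

Moreover, $\|\nabla_q\widetilde L(q,\zeta)-\nabla\bar L(q)\|\le N^{O(1)}\|r\|$. If $\Theta$ is a large enough power of $N$, the original rows thus follow a perturbed flow. By Theorem 2.3, both standing conditions persist for all time, and $\widetilde L\ge L/2\ge0.02$ up to time $N^N$.

**Rank-one measurements.** Take as teacher the block-diagonal matrix with the diagonal blocks of $W^\star$ specified above. It is positive semidefinite. Each of the $3n$ residuals of $\widetilde L$ has the form
$$\varrho=\sum_\beta x_\beta^\top(W-W^\star)x_\beta,$$
with one vector $x_\beta$, possibly zero, supported on each block $\beta$.

Take a Hadamard matrix whose order $n'=O(N)$ is at least the number of blocks. For each residual and each row $\chi$ of this matrix, create the input $x=(n')^{-1/4}\sum_\beta\chi_\beta x_\beta$. At a block-diagonal $W$, these $n'$ inputs contribute loss $\varrho^2/2$. By orthogonality of the Hadamard columns, they contribute gradient $\varrho\sum_\beta x_\beta x_\beta^\top$.

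The network loss and $\widetilde L$ thus have equal values and gradients at block-diagonal matrices. By uniqueness for $\dot W=-GW-WG$, their flows from $ZI$ coincide. Dividing $W$ by $Z$ and scaling the inputs into the unit ball only slows the flow, and changes the loss by a polynomial factor. ∎
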